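\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\LARGE \bf An elementary proof of the duality between polyhedral
approximation and optimal quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well a convex function can be approximated by a maximum of $n$ affine
functions is governed by how well the law of its gradient can be approximated
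by $n$ atoms. Bulaich Mehamdi, van Ackooij, Brotcorne, Gaubert and Jacquet
derived this two-sided estimate from the stability of Brenier potentials and
the solvability of the semi-discrete Monge-Amp\`ere equation. We give a short
proof that uses neither. One direction comes from the subgradient inequality,
and the other from the monotonicity of the derivative of a convex function of
one variable. The constants are explicit. The domain need not be convex, and
the reference density need not be bounded from below.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Maxima of a few affine functions serve as value functions in max-plus methods
for optimal control~\cite{GMQ}, and as menus of contracts in nonlinear
pricing. Since the gradient of such a function takes only a few values, it is
natural to choose its slopes by quantizing the law of the gradient of the
function to be approximated.

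The main theorem of Bulaich Mehamdi et al.~\cite[Theorem~3]{BABGJ} justifies
this idea, by bounding each of the two optimal errors by a power of the other.
Its proof invokes two substantial results: the existence of a polyhedral
function whose cells have prescribed masses~\cite{GLSY}, and the stability
theorem of Delalande and M\'erigot~\cite{Delalande,DM}.

\subsection{Contribution}
We prove the same theorem, with the same exponents and under weaker
assumptions, from first principles (Theorem~\ref{thm:main}).

The main simplification concerns the upper bound on the polyhedral error,
which is the deep half of the existing proof. That proof builds a polyhedral
function reproducing both the atoms and the weights of a quantizer, and must
then control the solution of a Monge-Amp\`ere equation. But the approximation
problem does not ask for the weights to be reproduced. We keep only the atoms,
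use them as slopes, and raise each affine function until it touches the graph.
One application of the subgradient inequality then bounds the error at every
point (Proposition~\ref{prop:support}).

For the lower bound we follow a known splitting argument. We obtain its key
estimate from Tonelli's theorem (Proposition~\ref{prop:line}), without
integration by parts or smoothing.

\subsection{Related work}
The upper bound used in~\cite{BABGJ} is the $W_1^{1/2}$ stability of Brenier
potentials. Its proof in~\cite{DM} relies on the Brascamp-Lieb inequality and
on Caffarelli's regularity theory; see~\cite{Delalande,LMe} for other
treatments through the strong convexity of the Kantorovich functional.
Stability bounds that are linear in $W_2$ were obtained recently, for uniform
and certain log-concave sources, by differentiating semi-discrete
cells~\cite{OpenAI,Ruan} or by linearizing the Monge-Amp\`ere
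equation~\cite{LMa}. These works compare the potentials of two prescribed
measures, which is the task that we avoid.

The approximant we use is classical. It is the max-plus projection on a family
of linear forms, and Akian, Gaubert and Lakhoua~\cite{AGL} estimated errors of
max-plus projections in terms of Voronoi cells. Maragos and
Theodosis~\cite{MT} fit max-affine functions to data by the same recipe,
clustering gradients and then taking the greatest lower estimate.
Proposition~\ref{prop:support} is a form of the standard fact that the
conjugate of a function with bounded domain is Lipschitz, and it is close to
the pruning bound of~\cite[Proposition~2]{BABGJ}. Our observation is that it
can replace the stability theorem.

The lower bound rests on a reverse Poincar\'e inequality for differences of
convex functions, due to Delalande and M\'erigot~\cite[Proposition~4.1]{DM}.
A version for the uniform norm, proved by restriction to lines, appears
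in~\cite{CCM}. The proof closest to ours is that of Wang and
Wang~\cite[Lemma~14]{WW}, who adapt it from Ruan~\cite[Theorem~A.2]{Ruan}. It
bounds the Dirichlet energy on the set where the difference is small, by
truncation and integration by parts against a density of bounded variation.
This device is also familiar from elliptic equations with $L_1$
data~\cite{BBGGPV}. We use the same splitting. Only the derivation of the
energy bound differs, and we apply it to the Lebesgue measure, so that an
upper bound on the density suffices.

Section~\ref{sec:prelim} fixes the notation and proves the two propositions.
Section~\ref{sec:duality} deduces the theorem and discusses its exponents.
Section~\ref{sec:appli} draws a consequence for pruning.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Throughout the paper, $n\geq 1$ is an integer, and:
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm and $[n]=\{1,\dots,n\}$.
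\item $X\subset\R^d$ is a compact set, of diameter $D$.
\item $\rho$ is a probability measure on $X$ with a Lebesgue density bounded
above by $M$.
\item $Q\subset\R^d$ is a nonempty compact set, and $L>0$ satisfies
$L\geq\diam Q$.
\item $P(Q)$ is the set of probability measures on $Q$.
\item $\val$ denotes the infimum in a minimization problem.
\end{itemize}
The setting of~\cite{BABGJ} is the special case in which $X$ and $Q$ are convex
and the density is also bounded away from zero.

We use the textbook facts that a finite convex function is locally Lipschitz
and differentiable almost everywhere, and that in one variable it has a
nondecreasing right derivative~\cite[Theorems~10.4, 25.5, 24.1]{Rock}.

\subsection{Optimal transport}
Let $\Gamma(\mu,\nu)$ be the set of probability measures on $\R^d\times\R^d$
with marginals $\mu$ and $\nu$. From optimal transport we need only the
definition
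\begin{equation*}
W_p(\mu,\nu)^p=\inf_{\gamma\in\Gamma(\mu,\nu)}\int\|y-z\|^p\,d\gamma(y,z).
\end{equation*}

\subsection{Monge-Amp\`ere measure}
Let $u:\R^d\to\R$ be convex, with Legendre-Fenchel transform $u^*$. The
$\rho$-Monge-Amp\`ere measure of $u^*$ is given on Borel sets by
$\MA_\rho(u^*)(E)=\rho(\partial u^*(E))$. Since $x\in\partial u^*(y)$ if and
only if $y\in\partial u(x)$~\cite[Theorem~23.5]{Rock}, and
$\partial u(x)=\{\nabla u(x)\}$ almost everywhere, this measure is the law of
the gradient:
\begin{equation}\label{eq:MA}
\MA_\rho(u^*)=(\nabla u)_\#\rho .
\end{equation}

\subsection{Two elementary estimates}
Given a convex function $u:\R^d\to\R$ and a nonempty finite set
$S\subset\R^d$, define
\begin{equation}\label{eq:uS}
\begin{aligned}
p(q)&=\max_{x\in X}\big(\langle q,x\rangle-u(x)\big),\\
u_S(x)&=\max_{q\in S}\big(\langle q,x\rangle-p(q)\big).
\end{aligned}
\end{equation}

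\begin{proposition}\label{prop:support}
For all $x\in X$ and $y\in\partial u(x)$,
\begin{equation*}
0\leq u(x)-u_S(x)\leq D\dist(y,S).
\end{equation*}
\end{proposition}
\begin{proof}
The first inequality follows from the definition of $p$. Let $q\in S$ be
nearest to $y$, and let $x_q\in X$ attain the maximum defining $p(q)$. Since
$u(x)-u(x_q)\leq\langle y,x-x_q\rangle$,
\begin{align*}
u(x)-u_S(x)&\leq u(x)-u(x_q)-\langle q,x-x_q\rangle\\
&\leq\langle y-q,x-x_q\rangle\leq D\|y-q\|.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{prop:line}
Let $f,g:\R\to\R$ be convex, with right derivatives $f',g'$. Let $H$ be an
interval of length $L$, let $t>0$, and let $E\subset\R$ be a Borel set on which
$f',g'\in H$ and $|f-g|\leq t$. Then
\begin{equation*}
\int_E (f'-g')^2\,ds\leq 2Lt .
\end{equation*}
\end{proposition}
\begin{proof}
Put $h=f-g$. For $a\in H$, the sets $\{f'>a\}$ and $\{g'>a\}$ are right
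half-lines (possibly empty or all of $\R$), so one contains the other. Their
symmetric difference $J_a$ is therefore an interval on which $h'$ has constant
sign. Thus $h$ is monotone on $J_a$, and the integral of $|h'|$ over the
interval $J_a\cap\{|h|\leq t\}$ is at most $2t$.

A point $s\in E$ lies in $J_a$ exactly when
$\min(f'(s),g'(s))\leq a<\max(f'(s),g'(s))$. These values of $a$ form a
subinterval of $H$ of length $|h'(s)|$. By Tonelli's theorem,
\begin{equation*}
\int_E |h'|^2\,ds=\int_H\int_{E\cap J_a}|h'|\,ds\,da\leq 2Lt.\qedhere
\end{equation*}
\end{proof}

\section{Duality between Polyhedral Approximation and Quantization}
\label{sec:duality}

\subsection{Comparison of the two optimal values}
We recall the two problems of~\cite{BABGJ}. For a convex function
$u:\R^d\to\R$, the approximation problem $\cP_n(u)$ is
\begin{equation}\label{pb:P}
\inf_{v}\ \|u-v\|_{L_2(\rho)}\quad\text{s.t.}\quad\int_X(u-v)\,d\rho=0,
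\end{equation}
where $v$ ranges over the functions
$x\mapsto\max_{k\in[n]}(\langle q_k,x\rangle-p_k)$ with $q_k\in Q$ and
$p_k\in\R$. For $\mu\in P(Q)$, the quantization problem $\cQ_n^p(\mu)$ is
\begin{equation}\label{pb:Q}
\inf\big\{W_p(\mu,\nu)\;:\;\nu\in P(Q),\ |\supp\nu|\leq n\big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $u:\R^d\to\R$ be convex, with $\mu=\MA_\rho(u^*)\in P(Q)$. Then, for every
$n\geq1$,
\begin{equation}\label{eq:main}
C_L\big(\val\cQ_n^2(\mu)\big)^3\leq\val\cP_n(u)
\leq C_R\big(\val\cQ_n^1(\mu)\big)^{\frac12},
\end{equation}
where $C_L=(6dMD^{d-1}L^2)^{-1}$ and $C_R=D\sqrt{L}$. Moreover,
\begin{equation}\label{eq:linear}
\val\cP_n(u)\leq D\val\cQ_n^2(\mu).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\nu$ be feasible for~\eqref{pb:Q}, with support $S$,
and let $\gamma\in\Gamma(\mu,\nu)$. Adding the constant $\int(u-u_S)\,d\rho$ to
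$u_S$ makes it feasible for~\eqref{pb:P} (repeat a term if $|S|<n$), and does
not increase its $L_2(\rho)$ distance to $u$. For $\gamma$-almost every $(y,z)$
we have $y\in Q$ and $z\in S\subset Q$. Hence, by
Proposition~\ref{prop:support} and~\eqref{eq:MA},
\begin{align*}
\big(\val\cP_n(u)\big)^2&\leq D^2\int\dist(y,S)^2\,d\mu(y)\\
&\leq D^2\int\|y-z\|^2\,d\gamma\\
&\leq D^2L\int\|y-z\|\,d\gamma .
\end{align*}
Taking the infimum over $\gamma$ and $\nu$ gives~\eqref{eq:linear} and the
right inequality in~\eqref{eq:main}.

\emph{Lower bound.} Let $v$ be feasible for~\eqref{pb:P}, and put
\begin{equation*}
w=u-v,\quad \epsilon=\|w\|_{L_2(\rho)},\quad G=\int\|\nabla w\|^2\,d\rho .
\end{equation*}
Wherever it exists, $\nabla v$ is one of the $n$ slopes of $v$, so
$\nu=(\nabla v)_\#\rho$ is feasible for~\eqref{pb:Q}. The coupling
$(\nabla u,\nabla v)_\#\rho$ shows that $W_2(\mu,\nu)^2\leq G$. It is thus
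enough to prove $C_LG^{3/2}\leq\epsilon$, and we may assume $G>0$.

Let $A$ be the set of points of $X$ at which $\nabla u$ and $\nabla v$ exist
and belong to $Q$. Then $\rho(A)=1$, and $\|\nabla w\|\leq L$ on $A$. Fix $t>0$
and $i\in[d]$. The $i$th coordinates of the points of $Q$ lie in an interval of
length $L$, so Proposition~\ref{prop:line} applies to the section of
$A\cap\{|w|\leq t\}$ by any line parallel to the $i$th axis. Those lines that
meet $X$ are indexed by a subset of a $(d-1)$-dimensional cube of side $D$.
Therefore
\begin{equation*}
\int_{A\cap\{|w|\leq t\}}(\partial_iw)^2\,dx\leq 2LtD^{d-1}.
\end{equation*}
Sum over $i$, bound the density by $M$, and use Chebyshev's inequality on the
rest of $A$. With $K=dMD^{d-1}$, we get
\begin{equation*}
G\leq 2KLt+L^2\rho(\{|w|>t\})\leq 2KLt+\frac{L^2\epsilon^2}{t^2}.
\end{equation*}
The choice $t=G/(3KL)$ yields $G^3\leq 27K^2L^4\epsilon^2$, whence
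$G^{3/2}\leq 6KL^2\epsilon=\epsilon/C_L$.
\end{proof}

The proof turns any feasible point of either problem into a feasible point of
the other, with the following guarantees.

\begin{corollary}\label{cor:convert}
Let $u$ and $\mu$ be as in Theorem~\ref{thm:main}. If $v$ is feasible
for~\eqref{pb:P} with error $\epsilon$, then $\MA_\rho(v^*)$ is feasible
for~\eqref{pb:Q} and lies within $W_2$-distance $(\epsilon/C_L)^{1/3}$ of
$\mu$. If $\nu$ is feasible for~\eqref{pb:Q} with support $S$, then
$u_S+\int(u-u_S)\,d\rho$ is feasible for~\eqref{pb:P}, with error at most
$D\,W_2(\mu,\nu)\leq C_RW_1(\mu,\nu)^{1/2}$.
\end{corollary}

\begin{remark}
The condition $\mu\in P(Q)$ is not an additional hypothesis: in~\cite{BABGJ} it
is part of the definition of $\cQ_n^p(\mu)$. It cannot be dropped. For
$u(x)=\lambda x_1$ and $\lambda\to\infty$, the three optimal values
in~\eqref{eq:main} all grow linearly in $\lambda$, and both inequalities fail.
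\end{remark}

\begin{remark}
The measure $\MA_\rho(u_S^*)$ is carried by $S$, but its weights generally
differ from those of $\nu$. Our argument therefore does not reprove the
stability of Brenier potentials, nor the assertion
of~\cite[Corollary~1]{BABGJ} about solutions of $\MA_\rho(v^*)=\nu$.
Corollary~\ref{cor:convert} gives a guarantee of the same form for the explicit
function~\eqref{eq:uS}.
\end{remark}

\subsection{Sharpness of the exponents for $W_2$}
Take $X=Q=[0,1]^d$, and let $\rho$ be the Lebesgue measure. For
$0<\eta\leq1/(n+1)$, consider
\begin{equation*}
u(x)=\frac1n\sum_{k=1}^n\max(x_1-k\eta,0).
\end{equation*}
The measure $\mu$ has $n+1$ atoms, at mutual distances at least $1/n$, each of
mass at least $\eta$. Any set of $n$ points is at distance at least $1/(2n)$
from one of them, so $\val\cQ_n^2(\mu)\geq\sqrt\eta/(2n)$. Deleting the affine
piece of slope $0$ changes $u$ by $\max(\eta-x_1,0)/n$, so
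$\val\cP_n(u)\leq\eta^{3/2}/n$. Letting $\eta\to0$ shows that the exponent $3$
in~\eqref{eq:main} cannot be lowered, for any $n$ and $d$.

Next take $n=1$ and $u(x)=\lambda x_1^2/2$, with $0<\lambda\leq1$. Then
$\val\cQ_1^2(\mu)\leq\lambda$ and $\val\cP_1(u)\geq c\lambda$, where $c>0$ is
the $L_2(\rho)$ distance from $x_1^2/2$ to the affine functions. Letting
$\lambda\to0$ shows that the exponent $1$ in~\eqref{eq:linear} cannot be
raised.

\section{Application to Pruning}\label{sec:appli}
Let $u(x)=\max_{k\in[N]}(\langle q_k,x\rangle-p_k)$, with distinct slopes, and
let $\mu=\MA_\rho(u^*)$. Assume that every term attains the maximum somewhere
on $X$, as is the case after the preprocessing step
of~\cite[Algorithm~1]{BABGJ} has been run on $X$.

\begin{proposition}
For every nonempty $S\subset\{q_1,\dots,q_N\}$, the function $u_S$ is obtained
from $u$ by deleting the terms whose slope is not in $S$, and
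\begin{align*}
\max_X|u-u_S|&\leq D\max_{k\in[N]}\dist(q_k,S),\\
\|u-u_S\|_{L_2(\rho)}^2&\leq D^2\sum_{k=1}^N\mu(\{q_k\})\dist(q_k,S)^2 .
\end{align*}
\end{proposition}
\begin{proof}
We have $\langle q_k,x\rangle-u(x)\leq p_k$, with equality at some point of
$X$. Hence $p(q_k)=p_k$, which is the first claim. At every $x$, the slope of a
maximizing term belongs to $\partial u(x)$, so both bounds follow from
Proposition~\ref{prop:support} and~\eqref{eq:MA}.
\end{proof}

The approximant that proves Theorem~\ref{thm:main} is thus the one produced by
pruning. Its error is controlled by the $k$-center cost, or the weighted
$k$-means cost, of the slopes alone, whereas~\cite[Proposition~2]{BABGJ}
clusters the lifted points $(q_k,p_k)$.

\section{Conclusion}
The duality theorem of~\cite{BABGJ} follows from two elementary facts about
convex functions. It needs no stability theory, because the approximation
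problem leaves the masses of the cells free. The resulting proof applies to
every bounded density with compact support, and its upper bounds depend on the
data only through the diameters of $X$ and $Q$.

\end{document}
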